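# Consistent Distributed Principal Subspace Estimation With One Gossip Round per Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $N$ sensors observes one entry of a random vector and must learn, by gossiping, its own row of a basis of the $p$-dimensional principal subspace. With $K$ consensus rounds per sample and $K$ large, the decentralized Oja rule of Li, Scaglione and Manton has a stable equilibrium within $O(N\lambda_W^K)$ of the principal eigenvector, where $\lambda_W$ is the contraction factor of one round. This paper gives a modified rule that has no error floor for any $K\ge1$. We assume i.i.d. samples with eight moments, an eigengap, shared random bits, and doubly stochastic weights that mix and are independent of the data. The weights may be random and time-varying, and the messages may be quantized. The estimate converges almost surely to an orthonormal basis of the true subspace, without a warm start, and its mean square error after $T$ sampling periods is $O(1/T)$. In a static network with $N\lambda_W^K\le1/2$ and tuned parameters, the leading constant exceeds that of the centralized eigendecomposition by at most $O(N\lambda_W^K)$. For $p=1$ and real spiked Gaussian data, a lower bound shows that the error decays at the optimal order in the number of bits exchanged.

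**Index Terms**—Average consensus, distributed algorithm, gossiping, link failures, quantization, randomized truncation, subspace estimation.

## I. INTRODUCTION

Direction finding, denoising and compression in sensor arrays all start from the dominant eigenvectors of a covariance matrix. Let $r_t\in\mathbb F^N$, with $\mathbb F=\mathbb R$ or $\mathbb C$, be a zero-mean measurement vector, and write

$$R=\mathbb E[r_tr_t^H]=U_\star\Lambda_1U_\star^H+U_\perp\Lambda_2U_\perp^H .$$

The eigenvalues are $\lambda_1\ge\dots\ge\lambda_N$, the orthonormal eigenvectors are $u_1,\dots,u_N$, and $U_\star=[u_1,\dots,u_p]$ with $1\le p<N$. This paper asks whether a network with a fixed communication budget per sampling period can recover the span of $U_\star$ exactly in the limit, and how fast.

### A. Problem Statement

Node $i$ observes only $r_t(i)$ and must produce the $i$th row of an $N\times p$ estimate. For $U$ of full column rank, put

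$$\operatorname{pol}(U)=U(U^HU)^{-1/2},\qquad D(U)=\|U_\perp^H\operatorname{pol}(U)\|_F .$$

Otherwise put $D(U)=\sqrt p$. Thus $D^2$ is the sum of the squared sines of the principal angles.

The benchmark is a fusion center that diagonalizes the sample covariance of $T$ independent vectors. By classical perturbation theory [3], its value of $TD^2$ converges in law to a variable with mean

$$\Phi=\sum_{j\le p<i}\frac{\mathbb E\big[|u_i^Hr_t|^2|u_j^Hr_t|^2\big]}{(\lambda_j-\lambda_i)^2}.\tag{1}$$

### B. Previous Works

Li, Scaglione and Manton [1] decentralized Oja's rule [2] by computing each inner product with $K$ rounds of average consensus. Let $W$ be the weight matrix and $\lambda_W=\|W-\mathbf 1\mathbf 1^T/N\|$. Their main convergence result [1, Lemma 4.2] requires $N\lambda_W^K$ to be small, and places a sink of the mean differential equation within $O(N\lambda_W^K)$ of $u_1$. For $p>1$ they bound the loss of orthonormality by $O(N^{3/2}\lambda_W^K)$ and argue informally that the subspace is close.

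Later methods for this data layout also depend on the accuracy of consensus. Suleiman, Pesavento and Zoubir [4] showed that the decentralized power method is inconsistent with finitely many consensus rounds. Gang, Xiang and Bajwa [5] use inner consensus loops on stored data. Fan *et al.* [6] update the full eigendecomposition with $N$ consensus problems per sample; their exact variant uses finite-time consensus, which needs the Laplacian spectrum. The method of Bertrand and Moonen [7] is restricted to trees and fully connected networks. One can also let the number of rounds per inner product grow like $\log t$, but a fixed budget then processes only about $T/\log T$ samples.

When each node instead holds complete sample vectors, exact or accelerated methods are available [8]–[10]. The tracking technique of [8], [9] relies on the averaged quantity settling down, whereas here every sample creates a new inner product. In the centralized setting, Pham, Rinaldo and Sarkar [11] show that averaged Oja iterates attain $\Phi/T$ up to a constant factor at fixed confidence.

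We know of no earlier gossip method for the present problem that is proved consistent on a time-varying network with a fixed number of rounds per period. Theorem 4.1 proves consistency, global convergence and a $1/T$ rate with an explicit leading constant, for every $p$ and $K$.

The following ingredients are borrowed.

- Debiasing by randomized truncation, in the form of Rhee and Glynn [12]; see [13] for its use in optimization.
- Sum-preserving quantized gossip [14] and progressively finer quantizers [15].
- The tangent recursion of the noisy power method [16] and iterate averaging [17].
- Occasional perturbations to leave saddle points [18] and the smoothed singular value bound [19].
- The interactive data-processing inequality of Hadar *et al.* [20], on which our lower bound rests. Related bounds for covariance estimation appear in [21].

### C. Data Fusion Schemes

Nodes communicate only by weighted averaging with their current neighbors, and no routes are stored. One model covers synchronous consensus, asynchronous pairwise gossip and link failures. A consensus computation may extend over several sampling periods. Samples that arrive meanwhile are skipped, and all our bounds count them in $T$.

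### Notation and Outline

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\|X\|_{L^a}=(\mathbb E\|X\|_F^a)^{1/a}$. Also $J=\mathbf 1\mathbf 1^T/N$.

Section II states the assumptions, and Section III builds an unbiased consensus protocol. Section IV gives the algorithm and the main theorem. Section V treats randomized gossip, and Section VI treats the communication cost. The longer proofs are in the appendices.

## II. PROBLEM SETUP IN A TIME-VARYING NETWORK

*Assumption 1:* The vectors $r_t$ are i.i.d., $\mathbb E\|r_t\|^8<\infty$, and $\Delta=\lambda_p-\lambda_{p+1}>0$.

Period $t$ is the interval between samples $t$ and $t+1$. It contains at most $K$ gossip rounds; for unquantized messages, any finite random number is allowed. Each round has a nonnegative doubly stochastic weight matrix supported on the working links. Let $\Psi_t$ be the ordered product of these matrices, and let $\mathcal W_t$ be the network history through period $t$.

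Define $\epsilon(k)$ as the least number such that, for all $t\ge0$ and all real $x\perp\mathbf 1$,

$$\mathbb E\big[\|\Psi_{t+k}\cdots\Psi_{t+1}x\|^4\mid\mathcal W_t\big]\le\epsilon(k)^4\|x\|^4\quad\text{a.s.}\tag{2}$$

*Assumption 2:* The network process is independent of the data, and $\epsilon(k)<1$ for some $k$.

The function $\epsilon$ is submultiplicative and at most one, so $\epsilon(k)\to0$. A fixed symmetric $W$ used $K$ times per period has $\epsilon(k)=\lambda_W^{Kk}$.

*Assumption 3:* The nodes know $N$ and share the sampling clock and a stream of random bits. All random numbers used by the algorithm are independent of the data and the network.

The floor in [1] cannot be removed by a better analysis. Take $r_t=s_tu$, where $\mathbb E|s_t|^2=1$ and the unit vector $u$ has no zero entry. Put $w=NW^K(|u(1)|^2,\dots,|u(N)|^2)^T$. At the point $cu$, the mean update direction of [1, Algorithm 1] at node $i$ is

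$$c\,w_i\,u(i)\,(1-|c|^2w_i).$$

Since $w_i>0$, a nonzero multiple of $u$ is an equilibrium only if $w$ is constant. For nonsingular $W$ this forces all $|u(i)|$ to be equal, whatever the value of $K$. The rule itself must therefore change.

## III. UNBIASED AVERAGE CONSENSUS PROTOCOL

Fix $q\in(0,1)$, an integer $d\ge1$ and a quantization scale $h\ge0$. A *run* starts at the beginning of a period from an $N\times p$ array $Z_0$, whose $i$th row is held by node $i$. Its target is $S=\mathbf 1\mathbf 1^TZ_0$.

The run is divided into stages, and stage $\ell$ lasts $\ell d$ periods. A round of stage $\ell$ with weight matrix $W$ performs

$$Z\leftarrow Z+(W-I)\mathcal Q_\ell(Z).\tag{3}$$

Here $\mathcal Q_\ell$ rounds real and imaginary parts to the nearest multiple of

$$h_\ell=\frac{h}{\sqrt{2Np}\,K\ell d}\Big(\frac q{2N}\Big)^\ell,$$

and is the identity if $h=0$. A message is one rounded row, that is, $p$ numbers.

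Let $Z_\ell$ be the state after stage $\ell$, and define

$$\kappa=\prod_{\ell\ge1}\max\{1,\;N\epsilon(\ell d)/q\}.\tag{4}$$

Under Assumption 2 only finitely many factors differ from one. Moreover, $\kappa=1$ when $N\epsilon(d)\le q$.

Unless stated otherwise, constants $C,c$ and $O(\cdot)$ terms below depend only on $N,p,q,d,h,\kappa,\Delta$, the step size $\gamma$ of Section IV, and a bound on $\mathbb E\|r_t\|^8$. In the next two lemmas, expectations are conditional on $Z_0$ and on everything preceding the run.

*Lemma 3.1 (Consensus Error):* Under Assumptions 2 and 3,

$$\|NZ_\ell-S\|_{L^4}\le N\kappa\,(q/N)^\ell\,(\|Z_0\|_F+h).$$

*Proof:* See Appendix A. ∎

Stopping at a fixed stage leaves a bias. Instead, the nodes use their shared bits to draw a fresh integer $L\ge1$ with $\mathbb P(L\ge\ell)=q^{\ell-1}$. They stop after stage $L$ and locally form their rows of

$$\hat S=NZ_1+N\sum_{\ell=2}^Lq^{1-\ell}(Z_\ell-Z_{\ell-1}).\tag{5}$$

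The mean duration of this *randomized run*, in periods, is

$$\tau=\sum_{\ell\ge1}\ell d\,q^{\ell-1}=\frac d{(1-q)^2}.$$

*Lemma 3.2 (Unbiasedness):* Under Assumptions 2 and 3, $\mathbb E\hat S=S$, and

$$\mathbb E\|\hat S-S\|_F^2\le\kappa^2q\,(\|Z_0\|_F+h)^2,\qquad\|\hat S-S\|_{L^4}\le C(\|Z_0\|_F+h).$$

*Proof:* See Appendix A. ∎

Thus (5) turns both the consensus error and the rounding error into zero-mean noise.

## IV. DISTRIBUTED $p$-DIMENSIONAL SUBSPACE ESTIMATION

### Algorithm

The algorithm performs one Oja step per epoch and averages the iterates. Fix any $\gamma>0$ and set

$$b_m=m^7,\qquad n_m=\sum_{k\le m}b_k,\qquad\eta_m=\begin{cases}m^{-27/8},&m\text{ a perfect square},\\0,&\text{otherwise.}\end{cases}$$

The matrices $G_m\in\mathbb F^{N\times p}$ have independent standard Gaussian entries, and each node draws its own row.

---

**Algorithm 1: Subspace Estimation (node $i$ handles row $i$)**

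**Initialization:** any $U_0$ whose rows have norm at most one; $U_0=0$ is allowed.

**For** epochs $m=1,2,\dots$:

1. Perform $b_m$ consecutive randomized runs. Each uses the current sample $r$ and starts from $Z_0=\operatorname{diag}(r^*)U_{m-1}$. Let $H_m$ be the average of the resulting arrays $\operatorname{diag}(r)\hat S$.
2. Set $Y_m=U_{m-1}+\gamma H_m+\eta_mG_m$.
3. For $j=1,\dots,p$, run exactly $m$ stages of (3), starting from the rows $Y_m(i,j)^*\,Y_m(i,:)$. Node $i$ stacks its $p$ final rows, multiplies by $N$ and takes the Hermitian part. This gives an estimate $\Gamma_i$ of $Y_m^HY_m$.
4. If $\Gamma_i\succ0$, let $U_m(i,:)$ be the projection of $Y_m(i,:)\Gamma_i^{-1/2}$ onto the unit ball. Otherwise set this row to zero.
5. Update $\bar U_m=n_m^{-1}\sum_{k\le m}b_kU_k$.

**Output:** after $T$ periods, $\hat U_T$ is the latest $\bar U_m$, or $U_0$ if no epoch has finished.

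---

Each node stores $O(p^2)$ numbers, and no period uses more than its allotted rounds.

### A. Stability Analysis

Let $s_m=\min_Q\|U_m-U_\star Q\|_F$, where $Q$ ranges over unitary $p\times p$ matrices. The first lemma shows that the iterates find the principal subspace from any admissible start.

*Lemma 4.1 (Global Stability):* Under Assumptions 1–3, $\|s_m\|_{L^4}\le Cm^{-25/8}$.

*Proof:* See Appendix B. ∎

The second lemma reduces the averaged error to a martingale. Define

$$\Omega=\Delta^{-2}\,\mathbb E\big[\|r_t\|_\infty^2(\sqrt p\,\|r_t\|_\infty+h)^2\big],\qquad V=\Phi+\kappa^2q\,\Omega .$$

*Lemma 4.2 (Averaging):* Under Assumptions 1–3, $U_m\to U_\star Q_\infty$ almost surely for a random unitary $Q_\infty$. There are a martingale $\Sigma_m$ with $\Sigma_0=0$ and random variables $e_m\ge0$ such that

$$D(\bar U_m)\le\frac{\|\Sigma_m\|_F}{n_m}+e_m,\qquad\|e_m\|_{L^2}\le Cm^{-33/8},$$

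$$\mathbb E\|\Sigma_m-\Sigma_{m-1}\|_F^2\le b_m\,(V+Cm^{-25/8}).$$

*Proof:* See Appendix C. ∎

**Theorem 4.1 (Convergence):** *Let Assumptions 1–3 hold. Take any $K\ge1$, $d\ge1$, $q\in(0,1)$, $\gamma>0$, $h\ge0$ and any admissible $U_0$. Then $\hat U_T\to U_\star Q_\infty$ almost surely, and in particular $\hat U_T^H\hat U_T\to I_p$. For every $T\ge1$,*

$$\mathbb E\,D^2(\hat U_T)\le\frac d{(1-q)^2}\cdot\frac{\Phi+\kappa^2q\,\Omega}{T}+C\,T^{-65/64}.\tag{6}$$

*Proof:* See Appendix C. ∎

Consistency and the $1/T$ rate need no knowledge of the eigengap or of the mixing rate. A bound on the mixing rate is used only to choose $d$ and $q$ so that $\kappa=1$.

### B. Static Networks

*Corollary 4.1:* Let Assumptions 1 and 3 hold, and let each period use $K$ rounds of a fixed symmetric $W$ with $0<\lambda_W<1$.

1. If $N\lambda_W^K\le1/2$, the choice $d=1$, $q=N\lambda_W^K$ gives
$$\limsup_{T\to\infty}T\,\mathbb E D^2(\hat U_T)\le\Phi+N\lambda_W^K(6\Phi+4\Omega).$$
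2. For every $K\ge1$, the choice $q=1/2$, $d=\lceil\ln(2N)/(K\ln\lambda_W^{-1})\rceil$ gives
$$\limsup_{T\to\infty}T\,\mathbb E D^2(\hat U_T)\le d\,(4\Phi+2\Omega).$$

*Proof:* In both cases $N\epsilon(d)\le q$, so $\kappa=1$. Apply (6) and $(1-q)^{-2}\le\min\{4,1+6q\}$ for $q\le1/2$. ∎

Part 1 is the regime of [1]. There, $N\lambda_W^K$ measures a permanent error. Here it only perturbs the constant of the centralized $1/T$ law.

## V. SUBSPACE ESTIMATION VIA RANDOMIZED GOSSIPING

Consider the asynchronous model of [1, Sec. VI] and [22]. Pairwise averages are attempted at the points of a Poisson process of rate $\rho$, and each fails independently with probability $P_f$. The successful averaging matrices are i.i.d. with mean $\overline W$, all independently of the data. The sampling interval is $T_s$. Put

$$\nu=(1-P_f)\,\rho T_s\,\big(1-\lambda_2(\overline W)\big).$$

*Corollary 5.1:* Let Assumptions 1 and 3 hold, with $h=0$ and $\nu>0$. Then Theorem 4.1 applies. If $d=\lceil4\nu^{-1}\ln(N/q)\rceil$, it applies with $\kappa=1$.

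*Proof:* A pairwise average $W$ is an orthogonal projection. For $x\perp\mathbf 1$ this gives

$$\mathbb E\|Wx\|^4\le\|x\|^2\,x^T\overline Wx\le\lambda_2(\overline W)\|x\|^4 .$$

Iterating and averaging over the Poisson number of successes yields $\epsilon(k)^4\le e^{-\nu k}$. ∎

Every positive clock rate therefore gives the exact subspace in the limit, whereas the error bound of [1, Lemma 6.1] vanishes only as $\rho\to\infty$.

## VI. COMMUNICATION COST

*Lemma 6.1 (Message Length):* Let Assumptions 1–3 hold, with $h>0$ and $q\le1/2$. There is a prefix-free code for which every message of period $t$ has at most $B_t$ bits, where $B_t$ is determined before the rounds of that period, and

$$\sum_{t\le T}\mathbb EB_t\le c_0\,pT\log_2\!\Big[\frac{2NKd}q\Big(1+\frac{\mathbb E\|r_t\|_\infty}h\Big)\Big]+O(\sqrt T).$$

Here $c_0$ is an absolute constant, and the last term may also depend on $K$.

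*Proof:* See Appendix D. ∎

So a bounded average number of bits per message suffices. The next bound applies to any protocol whose link schedule is independent of the data and whose messages are prefix-free binary words. Routing, unlimited memory, and private and shared randomness are all allowed.

**Theorem 6.1 (Lower Bound):** *Let $p=1$, and let the $r_t$ be i.i.d. $\mathcal N(0,I+\theta uu^T)$, with $\theta>0$ and an unknown unit vector $u\in\mathbb R^N$. In this model $\Phi=(N-1)(1+\theta)/\theta^2$. Suppose that, for every $u$, each node sends and receives at most $B$ bits in total in expectation, and that node $i$ outputs a real number $\hat u(i)$. Then, for any number of samples,*

$$\sup_u\mathbb E D^2(\hat u)\ge\min\Big\{\frac1{16},\;\frac{\Phi}{64(B+2)}\Big\}.$$

*Proof:* See Appendix D. ∎

Under the conditions of Lemma 6.1, Algorithm 1 has $B=O(T)$ and error $O(1/T)$. For this data model its order $1/B$ is thus optimal on every network satisfying Assumption 2. On some networks its dependence on size and connectivity is also nearly optimal.

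*Corollary 6.1:* In the model of Theorem 6.1, let $N$ be even and $K=1$. Independently in each period, with probability $\delta\in(0,1]$, let the pairs of a uniformly random perfect matching average their values; otherwise no link works. Take $q=1/2$, $h=1$ and $d=\lceil8\delta^{-1}\ln(2N)\rceil$. For large $T$, uniformly in $u$, Algorithm 1 satisfies

$$B\le c_\theta\,\delta T\log(2N/\delta),\qquad\mathbb E D^2(\hat U_T)\le c_\theta\,\frac{\Phi\log(2N)}{\delta T},$$

where $c_\theta$ depends only on $\theta$. For fixed $\theta$, this is within a factor of order $\log(2N)\log(2N/\delta)$ of the best worst-case error for that bit budget.

*Proof:* For $x\perp\mathbf 1$, a random matching gives $\mathbb E\|Wx\|^2=\frac{N-2}{2(N-1)}\|x\|^2$. Hence $\epsilon(k)^4\le(1-\delta/2)^k$ and $\kappa=1$. Also $\mathbb E\|r_t\|_\infty^4\le3N(1+\theta)^2$, so $\Omega\le c_\theta\Phi$. A node exchanges at most $2\delta\sum_{t\le T}\mathbb EB_t$ bits on average. Now apply (6), Lemma 6.1 and Theorem 6.1. ∎

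## VII. CONCLUSION

Randomizing the length of consensus removes the error floor of gossip-based subspace estimation. Under Assumptions 1–3, one round per sampling period gives global convergence at rate $1/T$, and more rounds bring the leading constant close to the centralized one.

The result has limits. It assumes independent samples, while the mean-field analysis of [1] is stated for stationary signals. The batch sizes were chosen to keep the proof short, the constant $C$ in (6) is not explicit, and the transient may be long. No simulations are reported, and the lower bound covers only $p=1$.

## APPENDIX A

*Proof of Lemma 3.1:* Since $\mathbf 1^T(W-I)=0$, update (3) preserves column sums. Therefore $NZ_\ell-S=N(I-J)Z_\ell$.

Write (3) as $Z\leftarrow WZ+(W-I)(\mathcal Q_\ell(Z)-Z)$. The last term has Frobenius norm at most $\sqrt{2Np}\,h_\ell$. Doubly stochastic matrices have spectral norm one, so the rounding terms of stage $\ell$ contribute at most $h(q/2N)^\ell$ in total.

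By Minkowski's inequality in $L^2$, applied to the squared norms of the real and imaginary parts of the columns, (2) extends to arrays in the Frobenius norm. The starting time of a run depends only on earlier shared bits, which are independent of the network, so (2) applies to each stage. Hence $a_\ell=\|(I-J)Z_\ell\|_{L^4}$ obeys

$$a_\ell\le\epsilon(\ell d)\,a_{\ell-1}+h(q/2N)^\ell .$$

Multiplying by $(N/q)^\ell$ and iterating gives $(N/q)^\ell a_\ell\le\kappa\,(\|Z_0\|_F+h\sum_{j\ge1}2^{-j})$. ∎

*Proof of Lemma 3.2:* Define $Z_\ell$ for all $\ell$ as if the run never stopped. This sequence is independent of $L$.

The variables $\chi_\ell=q^{1-\ell}\mathbb 1\{L\ge\ell\}$ form a martingale with $\chi_1=1$. Thus the differences $\omega_\ell=\chi_\ell-\chi_{\ell+1}$ are centered and orthogonal, and they sum to one. They satisfy

$$\mathbb E\omega_\ell^2=(1-q)q^{-\ell},\qquad\|\omega_\ell\|_{L^4}\le2q^{-3\ell/4}.$$

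Summation by parts in (5) gives

$$\hat S-S=\sum_{\ell\ge1}\omega_\ell\,(NZ_\ell-S).$$

By independence and Lemma 3.1, this series converges absolutely in $L^4$, with norm at most $C(\|Z_0\|_F+h)$. Its terms are centered and orthogonal. So its mean is zero, and its second moment is at most $\kappa^2(\|Z_0\|_F+h)^2$ times

$$(1-q)N^2\sum_{\ell\ge1}\Big(\frac q{N^2}\Big)^\ell=\frac{q(1-q)}{1-q/N^2}\le q.\qquad∎$$

## APPENDIX B

*Proof of Lemma 4.1:* Put $M=I+\gamma R$ and $\mu_j=1+\gamma\lambda_j$. Step 4 of the algorithm ensures $\|U_k\|_F\le\sqrt N$.

For a randomized run of epoch $k$ we have $S=\mathbf 1r^HU_{k-1}$. Its error is

$$\xi=\operatorname{diag}(r)\hat S-RU_{k-1}=(rr^H-R)U_{k-1}+\operatorname{diag}(r)(\hat S-S).\tag{7}$$

Each run uses a fresh sample. By Assumption 1 and Lemma 3.2, the successive $\xi$ are martingale differences with bounded conditional fourth moments. We can write

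$$Y_k=MU_{k-1}+F_k,\qquad F_k=\frac\gamma{b_k}\sum_{\text{epoch }k}\xi+\eta_kG_k .$$

Let $g_k=\max_i\|\Gamma_i-Y_k^HY_k\|_F$. Conditionally on the history before epoch $k$,

$$\|F_k-\eta_kG_k\|_{L^4}\le Ck^{-7/2},\quad\|F_k\|_{L^4}\le Ck^{-27/8},\quad\|g_k\|_{L^2}\le C2^{-k}.\tag{8}$$

The first two bounds follow from Burkholder's inequality $\|\sum\xi\|_{L^4}\le C(\sum\|\xi\|_{L^4}^2)^{1/2}$. The third follows from Lemma 3.1, because $q/N\le1/2$ and the inputs in step 3 have norm at most $\|Y_k\|_F^2$.

*1) Normalization.* On Hermitian matrices $\succeq aI$ with $a>0$, the inverse square root has Lipschitz constant $\frac12a^{-3/2}$ in the spectral norm. The rows of $\operatorname{pol}(Y_k)$ lie in the unit ball, so the projection in step 4 cannot increase the error. Consequently, if $\sigma_{\min}(Y_k)\ge\sigma>0$ and $g_k\le\sigma^2/2$, then

$$\|U_k-\operatorname{pol}(Y_k)\|_F\le\sqrt2\,\|Y_k\|_F\,g_k/\sigma^3.\tag{9}$$

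In particular, for all large $k$,

$$\|F_k\|_F\le1,\quad g_k\le2^{-k/2},\quad\sigma_{\min}(Y_k)\ge k^{-4}\quad\Longrightarrow\quad\|M(U_k-\operatorname{pol}(Y_k))\|_F\le2^{-k/3}.\tag{10}$$

*2) Contraction.* Let $x_k=\|U_\perp^HY_k(U_\star^HY_k)^{-1}\|$ if the inverse exists and the conclusion of (10) holds. Otherwise let $x_k=\infty$. When finite, $x_k$ is the tangent of the largest principal angle. Put

$$\beta=\min\{1,\gamma\Delta/4\},\qquad\alpha=\frac{\mu_{p+1}+\beta}{\mu_p-\beta}<1,\qquad f_k=\|F_k\|_F+2^{-(k-1)/3}.$$

We claim that, for all large $k$,

$$g_k\le2^{-k/2},\quad1+x_{k-1}\le k^4,\quad f_k(1+x_{k-1})\le\beta\quad\Longrightarrow\quad x_k\le\alpha x_{k-1}+f_k.\tag{11}$$

To see this, write $x=x_{k-1}$ and $P=\operatorname{pol}(Y_{k-1})$. Then $Y_k=MP+F'$ with $\|F'\|\le f_k$. Also $\sigma_{\min}(U_\star^HP)=a$ and $\|U_\perp^HP\|=xa$, where $a=(1+x^2)^{-1/2}\ge1/(1+x)$.

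Since $f_k\le\beta a$ and $\mu_p-\beta\ge1$,

$$\sigma_{\min}(Y_k)\ge\sigma_{\min}(U_\star^HY_k)\ge(\mu_p-\beta)a\ge k^{-4}.$$

Thus (10) applies, and

$$x_k\le\frac{\mu_{p+1}xa+f_k}{(\mu_p-\beta)a}\le\frac{\mu_{p+1}x+f_k(1+x)}{\mu_p-\beta}\le\alpha x+f_k .$$

*3) Escape.* Let $k=j^2$ be large, and condition on any history before epoch $k$. The matrix $U_\star^HY_k/\eta_k$ is a standard Gaussian $p\times p$ matrix plus an independent shift.

Its least singular value is at least $p^{-1/2}$ times the smallest distance from a column to the span of the other columns. For $t\le1$, each such distance is at most $t$ with probability at most $t$, as one sees by projecting on a unit normal to that span. Therefore, with probability at least $3/4$,

$$\sigma_{\min}(U_\star^HY_k)\ge\eta_k/(4p^{3/2}).$$

By (8) and (10), there is then a constant $C_1$ such that $1+x_k\le C_1/\eta_k\le k^4$ with probability at least $3/4-o(1)$.

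Choose an integer $l_k=O(\log k)$ with $\alpha^{l_k}C_1/\eta_k\le1/2$. For large $k$ the interval $(k,k+l_k]$ contains no square. Note that $k^{-7}/\eta_k^2=k^{-1/4}$. By (8) and Chebyshev's inequality, outside an event of probability $O(k^{-1/4}\log k)$, every $l$ in this interval satisfies

$$g_l\le2^{-l/2},\qquad f_l\le\beta\eta_k/C_1\le(1-\alpha)/2 .$$

Induction with (11) gives $x_l-\frac12\le\alpha(x_{l-1}-\frac12)$, which also preserves the bound $1+x_l\le C_1/\eta_k$. Hence $x_{k+l_k}\le1$. So, whatever the past, the block $[j^2,(j+1)^2)$ contains an index $l$ with $x_l\le1$ with conditional probability at least $1/2$.

*4) Conclusion.* For large $m$, the interval $[m/2,3m/4]$ contains at least $c\sqrt m$ complete blocks. It therefore contains an $l$ with $x_l\le1$, except with probability $2^{-c\sqrt m}$.

By (8) and a union bound, except with probability $Cm\cdot m^{-27/2}$, all $k\in[m/2,m]$ satisfy $g_k\le2^{-k/2}$ and $f_k\le\min\{\beta/2,1-\alpha\}$. When both events occur, (11) keeps $x_k\le1$ from $l$ to $m$, and

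$$x_m\le\alpha^{m/4}+\sum_{m/2<k\le m}\alpha^{m-k}f_k .$$

The squared distance from $\operatorname{pol}(Y_m)$ to the set $\{U_\star Q\}$ is $2\sum_j(1-\cos\vartheta_j)\le2px_m^2$, where the $\vartheta_j$ are the principal angles. Thus $s_m\le\sqrt{2p}\,x_m+2^{-m/3}$ on these events, and $s_m\le\sqrt N+\sqrt p$ always. It follows that

$$\|s_m\|_{L^4}\le Cm^{-27/8}+C(m^{-25/2})^{1/4}\le Cm^{-25/8}.$$

Small values of $m$ are covered by enlarging $C$. ∎

## APPENDIX C

*Proof of Lemma 4.2:* Let $M_1=I+\gamma\Lambda_1$ and $M_2=I+\gamma\Lambda_2$. Define

$$A_k=U_\star^HU_k,\quad E_k=U_\perp^HU_k,\quad X_k=E_kA_k^H,\quad\zeta_k=s_{k-1}+\|F_k\|_F+\sqrt{g_k}.$$

Lemma 4.1 and (8) give $\|\zeta_k\|_{L^4}\le Ck^{-25/8}$.

*1) One-step expansion.* On every sample path,

$$\|U_k-U_{k-1}\|_F\le C\zeta_k,\qquad X_kM_1=M_2X_{k-1}+U_\perp^HF_kA_{k-1}^H+O(\zeta_k^2).\tag{12}$$

If $\zeta_k$ exceeds a small fixed constant, both relations hold because the iterates are bounded and $\|F_k\|_F\le\zeta_k$.

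Otherwise let $Q$ attain $s_{k-1}$. Then $Y_k=U_\star M_1Q+O(\zeta_k)$, so $\sigma_{\min}(Y_k)\ge1/2$ and

$$(Y_k^HY_k)^{-1/2}=Q^HM_1^{-1}Q+O(\zeta_k).$$

By (9), $U_k=\operatorname{pol}(Y_k)+O(\zeta_k^2)=U_\star Q+O(\zeta_k)$. This proves the first relation. Since $U_\perp^HY_k=M_2E_{k-1}+U_\perp^HF_k=O(\zeta_k)$, we also get

$$E_k=(M_2E_{k-1}+U_\perp^HF_k)\,Q^HM_1^{-1}Q+O(\zeta_k^2).$$

Multiply on the right by $A_k^HM_1$. Both $A_k$ and $A_{k-1}$ equal $Q+O(\zeta_k)$, and the second relation follows.

*2) The limit.* By (12), the increments of $U_k$ are summable in $L^4$. So $U_k$ converges almost surely and in $L^4$. By Lemma 4.1 the limit has the form $U_\star Q_\infty$. The distance $v_k=\|U_k-U_\star Q_\infty\|_F$ satisfies $\|v_k\|_{L^4}\le Ck^{-17/8}$.

*3) Summation.* Let $\mathcal T$ be the inverse of the map $X\mapsto X\Lambda_1-\Lambda_2X$. It divides the entry indexed by $i>p$, $j\le p$ by $\lambda_j-\lambda_i$, so its norm is $1/\Delta$. Define the martingale

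$$\Sigma_m=\sum_{k\le m}\ \sum_{\text{epoch }k}\mathcal T\big(U_\perp^H\xi A_{k-1}^H\big).$$

Multiplying the second relation in (12) by $b_k$ and summing gives

$$\sum_{k\le m}b_kX_k=\Sigma_m+\frac1\gamma\mathcal T\Big[M_2\sum_{k\le m}b_k(X_{k-1}-X_k)+\sum_{k\le m}b_k\eta_kU_\perp^HG_kA_{k-1}^H+\sum_{k\le m}b_kO(\zeta_k^2)\Big].$$

Each of the three sums in brackets has $L^2$ norm $O(m^{31/8})$:

- The first equals $\sum_{k=0}^{m-1}(b_{k+1}-b_k)X_k-b_mX_m$, with $b_0=0$. Use $\|X_k\|_F\le Cs_k$ and Lemma 4.1.
- The second has at most $\sqrt m$ nonzero terms. They are orthogonal, and each has second moment $O(m^{29/4})$.
- The third has norm at most $C\sum_{k\le m}k^{7-25/4}=O(m^{7/4})$.

Since $n_m\ge m^8/8$, the average $\bar X_m=n_m^{-1}\sum_{k\le m}b_kX_k$ satisfies

$$\|\bar X_m-\Sigma_m/n_m\|_{L^2}\le Cm^{-33/8}.\tag{13}$$

*4) Variance.* The second term of (7) is centered given the past and $r$. The two terms of (7) therefore make orthogonal contributions to $\mathcal T(U_\perp^H\xi A_{k-1}^H)$.

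We have $U_{k-1}A_{k-1}^H=U_\star+O(s_{k-1})$ and $U_\perp^HRU_\star=0$. By (1), the first contribution has conditional second moment $\Phi+O(s_{k-1})$.

The second contribution has norm at most $\Delta^{-1}(1+s_{k-1})\|r\|_\infty\|\hat S-S\|_F$. Also $\|Z_0\|_F\le(\sqrt p+s_{k-1})\|r\|_\infty$. By Lemma 3.2, its conditional second moment is at most $\kappa^2q\,\Omega+O(s_{k-1})$.

Summing over the $b_k$ runs and applying Lemma 4.1 proves the stated increment bound.

*5) Subspace error.* Let $y_m=n_m^{-1}\sum_{k\le m}b_kv_k^2$, so that $\|y_m\|_{L^2}\le Cm^{-17/4}$. Since $E_k=X_kQ_\infty+O(v_k^2)$,

$$\|U_\perp^H\bar U_m\|_F\le\|\bar X_m\|_F+Cy_m .$$

Put $\bar v=\|\bar U_m-U_\star Q_\infty\|_F$. Then $\|U_\perp^H\bar U_m\|_F\le\bar v$, and $\bar v^2\le y_m$ by convexity. If $\bar v\le1/2$, then

$$D(\bar U_m)\le\frac{\|U_\perp^H\bar U_m\|_F}{1-\bar v}\le\|U_\perp^H\bar U_m\|_F+2\bar v^2 .$$

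If $\bar v>1/2$, then $D(\bar U_m)\le\sqrt p\le4\sqrt p\,\bar v^2$. In both cases $D(\bar U_m)\le\|\bar X_m\|_F+Cy_m$, and (13) completes the proof. ∎

*Proof of Theorem 4.1:* Every epoch ends in finite time almost surely. The almost sure statement thus follows from Lemma 4.2.

Let $T_m$ be the number of periods used by the first $m$ epochs. It is a sum of $n_m$ i.i.d. durations with mean $\tau$ and finite fourth moment, plus a deterministic $O(m^3)$ from step 3. Hence

$$\mathbb ET_m=\tau n_m+O(m^3),\qquad\mathbb E(T_m-\mathbb ET_m)^4\le Cm^{16}.$$

For large $T$, choose $m$ with $\mathbb ET_{m+1}\le T<\mathbb ET_{m+2}$. Then $m\asymp T^{1/8}$ and $T\le\tau n_m(1+C/m)$.

Each of the events $T_m>T$ and $T_{m+3}\le T$ requires a deviation of at least $m^7$, so each has probability $O(m^{-12})$. Outside them, $\hat U_T$ is one of $\bar U_m,\bar U_{m+1},\bar U_{m+2}$, and

$$D(\hat U_T)\le\frac{\|\Sigma_m\|_F+\|\Sigma_{m+1}-\Sigma_m\|_F+\|\Sigma_{m+2}-\Sigma_{m+1}\|_F}{n_m}+e_m+e_{m+1}+e_{m+2}.$$

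By Lemma 4.2, $\mathbb E\|\Sigma_m\|_F^2\le n_mV+Cm^{39/8}$, and the two increments have $L^2$ norm $O(m^{7/2})$. Using $D\le\sqrt p$ on the exceptional events, we obtain

$$\|D(\hat U_T)\|_{L^2}\le\sqrt{V/n_m}+Cm^{-33/8}\le\sqrt{\tau V/T}+CT^{-33/64}.$$

Squaring gives (6). Small values of $T$ are covered by enlarging $C$. ∎

## APPENDIX D

*Proof of Lemma 6.1:* Stochastic matrices do not increase $\|\cdot\|_\infty$, and the rounding terms of a run total at most $h$. So $\|Z\|_\infty\le\|Z_0\|_\infty+h$ throughout the run.

A message in stage $\ell$ therefore consists of at most $2p$ integers of modulus at most $1+(\|Z_0\|_\infty+h)/h_\ell$. A standard prefix-free code spends $O(\log(2+|n|))$ bits on an integer $n$. Let $B_t$ be the resulting length bound.

In a randomized run, $\|Z_0\|_\infty\le\|r\|_\infty$. By Jensen's inequality, the mean of $B_t$ in stage $\ell$ is at most $\ell\bar B$, where $\bar B$ is an absolute multiple of $p$ times the logarithm in the lemma. A whole run thus contributes on average at most

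$$\bar Bd\sum_{\ell\ge1}\ell^2q^{\ell-1}\le12\bar Bd .$$

At most $T/d+1$ such runs start within $T$ periods. Step 3 of epoch $m$ contributes $O(m^3)$ on average, and only $O(T^{1/8})$ epochs start. These contributions total $O(\sqrt T)$. ∎

*Proof of Theorem 6.1:* We use the following result [20, eq. (10), from Theorems 4 and 5]. Two parties hold sequences $X$ and $Y$ formed from i.i.d. pairs of standard Gaussians with correlation $\varphi$. Let $\Pi$ be the transcript of any interactive protocol with private randomness. Then

$$\mathrm{KL}\big(P^\varphi_{X\Pi}\,\|\,P^0_{X\Pi}\big)\le\varphi^2\,I(\Pi;X,Y),\tag{14}$$

where the mutual information is computed under $P^\varphi$.

We combine (14) with Assouad's method. Set

$$a^2=\min\Big\{\frac1{2(N-1)},\ \frac{1+\theta}{8\theta^2(B+2)}\Big\},\qquad u=\big(\sqrt{1-(N-1)a^2},\ a\sigma_2,\dots,a\sigma_N\big)^T,$$

where the $\sigma_i$ are independent uniform signs.

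Fix $i\ge2$ and all signs except $\sigma_i$. Treat node $i$ as one party and the rest of the network as the other. Let $v$ be $u$ with entry $i$ deleted, so that $\|v\|^2=1-a^2$.

The second party's observation splits into its component along $v$ and an independent remainder. The law of the remainder does not depend on $\sigma_i$, so it acts as private randomness. The variances of $r_t(i)$ and of the component along $v$ do not depend on $\sigma_i$ either. Their correlation is $\sigma_i\varphi$, where

$$\varphi^2=\frac{\theta^2a^2\|v\|^2}{(1+\theta a^2)(1+\theta\|v\|^2)}\le\frac{\theta^2a^2}{1+\theta}\le\frac1{8(B+2)}.$$

Append the signs of $\hat u(1)$ and $\hat u(i)$ to the traffic between the two parties, with $\operatorname{sign}0=1$. Given the shared randomness and the link schedule, this transcript is a prefix-free string. Its conditional entropy is therefore at most $B+2$ bits.

Apply (14) conditionally, average, and use Pinsker's inequality. For each value of $\sigma_i$, the law of the transcript is within $\sqrt{\varphi^2(B+2)/2}\le1/4$ in total variation of its law under zero correlation. The two laws are thus within $1/2$ of each other. Hence the guess

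$$\hat\sigma_i=\operatorname{sign}\hat u(1)\cdot\operatorname{sign}\hat u(i)$$

is wrong with probability at least $1/4$, averaged over the signs.

Let $\hat P$ and $P$ be the orthogonal projectors onto $\hat u$ and $u$. Since $P_{1i}^2\ge a^2/2$,

$$D^2(\hat u)=\tfrac12\|\hat P-P\|_F^2\ge\sum_{i\ge2}(\hat P_{1i}-P_{1i})^2\ge\frac{a^2}2\,\#\{i:\hat\sigma_i\ne\sigma_i\}.$$

The final bound also holds when $\hat u=0$, because then $D^2=1$. Taking expectations gives $\mathbb E D^2(\hat u)\ge(N-1)a^2/8$, which is the claim. ∎

## REFERENCES

[1] L. Li, A. Scaglione, and J. H. Manton, "Distributed principal subspace estimation in wireless sensor networks," *IEEE J. Sel. Topics Signal Process.*, vol. 5, no. 4, 2011.

[2] E. Oja, "Simplified neuron model as a principal component analyzer," *J. Math. Biol.*, vol. 15, 1982.

[3] A. W. Davis, "Asymptotic theory for principal component analysis: Non-normal case," *Austral. J. Statist.*, vol. 19, 1977.

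[4] W. Suleiman, M. Pesavento, and A. M. Zoubir, "Performance analysis of the decentralized eigendecomposition and ESPRIT algorithm," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[5] A. Gang, B. Xiang, and W. U. Bajwa, "Distributed principal subspace analysis for partitioned big data: Algorithms, analysis, and implementation," arXiv:2103.06406, 2021.

[6] Y. Fan, M. Trinh-Hoang, C. E. Ardic, and M. Pesavento, "Decentralized eigendecomposition for online learning over graphs with applications," *IEEE Trans. Signal Inf. Process. Netw.*, 2023.

[7] A. Bertrand and M. Moonen, "Distributed adaptive estimation of covariance matrix eigenvectors in wireless sensor networks with application to distributed PCA," *Signal Process.*, vol. 104, 2014.

[8] H. Ye and T. Zhang, "DeEPCA: Decentralized exact PCA with linear convergence rate," *J. Mach. Learn. Res.*, vol. 22, 2021.

[9] A. Gang and W. U. Bajwa, "FAST-PCA: A fast and exact algorithm for distributed principal component analysis," arXiv:2108.12373, 2021.

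[10] P. Aguié, M. Even, and L. Massoulié, "Improved analysis of the accelerated noisy power method with applications to decentralized PCA," arXiv:2602.03682, 2026.

[11] T. Pham, A. Rinaldo, and P. Sarkar, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332, 2026.

[12] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[13] A. Beatson and R. P. Adams, "Efficient optimization of loops and limits with randomized telescoping sums," in *Proc. ICML*, 2019.

[14] R. Carli, F. Fagnani, P. Frasca, and S. Zampieri, "Gossip consensus algorithms via quantized communication," *Automatica*, vol. 46, 2010.

[15] D. Thanou, E. Kokiopoulou, Y. Pu, and P. Frossard, "Distributed average consensus with quantization refinement," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[16] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Proc. NIPS*, 2014.

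[17] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[18] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

[19] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[20] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019. Numbering follows arXiv:1901.09100.

[21] M. R. Rahmani, M. H. Yassaee, and M. R. Aref, "Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality," arXiv:2507.16953, 2025.

[22] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.
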